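\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bs}{\boldsymbol}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Zm}{\widetilde{Z}^{(m)}}

\title{Outlier-robust neural network predictions: \\
the exact breakdown point of the trimmed loss \\ with variation regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
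\maketitle

\begin{abstract}
This study determines when a trimmed loss combined with higher-order variation regularization (HOVR) protects the predictions of a neural network from outliers. Okuno and Yagishita proved that if $h$ of the $n$ residuals are retained, the \emph{penalty} of the fitted network has breakdown point at least $(n-h+1)/n$. We prove that the \emph{predictions}, uniformly over the input space, have breakdown point exactly $(n-h+1)/n$, under the usual lower bound on $h$. For a penalty on the $q$th power of the $k$th derivatives in dimension $J$, this requires $q\ge1$, $kq\ge J$, and a positive weight in every coordinate direction. None of these conditions can be dropped: otherwise one outlier can make the predictions diverge while the penalty stays bounded. The result includes the critical case $kq=J$, $q>1$, where the Sobolev embedding into $L^\infty$ is false. We show that the embedding nevertheless holds on every fixed sigmoid architecture, with no bound on the weights. We also prove that the earlier bound is an equality, and we extend the guarantee to all iterates of a stochastic training algorithm.
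\end{abstract}

\section{Introduction}

A neural network can change its value on a tiny region and remain almost unchanged elsewhere. This flexibility helps it fit complex targets, but it also lets the network pass through an outlier by growing a narrow spike. The outlier then has a small residual, so even the trimmed loss~\citep{rousseeuw1984}, which keeps the $h$ smallest of $n$ squared residuals, does not discard it.

To suppress such spikes, \citet{okuno2023} added to the trimmed loss a penalty called higher-order variation (HOV), the integral of the $q$th power of the $k$th derivatives of the network. Their main theorem concerns the \emph{functional breakdown point}, the smallest fraction of outliers that can make the HOV of the fitted network diverge. They showed that it is at least $(n-h+1)/n$.

That theorem bounds the quantity that is penalized. It does not bound the height of a spike, since a narrow spike may have a very small HOV. This study therefore returns to breakdown of the fitted values, in the sense of \citet{stromberg1992}. With $J$ denoting the input dimension, we obtain the following results.
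\begin{itemize}
\item If $q\ge1$, $kq\ge J$ and every coordinate is penalized, the predictions have breakdown point exactly $(n-h+1)/n$, provided that $h$ exceeds the usual threshold of about $n/2$. The bound of \citet{okuno2023} is also attained (Theorem~\ref{thm:main}).
\item If one of the three conditions fails, a single outlier can make the predictions of a deep network diverge while its HOV stays bounded (Theorem~\ref{thm:converse}).
\item For $kq<J$, networks with one hidden layer remain protected away from the boundary. Networks of any depth remain protected in $L^q$ when $n$ is large (Theorem~\ref{thm:below}).
\end{itemize}

The main difficulty is the critical case $kq=J$ with $q>1$. It includes the squared gradient penalty in the plane, one of the two penalties in the synthetic experiments of \citet{okuno2023}. Here smooth functions can form spikes of any height at arbitrarily small cost, by spreading their growth over many scales, as the logarithm does. We prove that a network of fixed size cannot do so, however large its weights are. This yields a critical Sobolev inequality for networks (Theorem~\ref{thm:embedding}).

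The remaining issue is computation. The earlier breakdown theorem is stated for a global minimizer, whereas the accompanying algorithm, stochastic gradient--supergradient descent (SGSD), only approaches critical points. With a suitable initialization and step size, we show that the entire SGSD trajectory tolerates $n-h$ outliers (Theorem~\ref{thm:sgsd}).

\subsection{Related works}

We review earlier work on breakdown points, on derivative penalties, and on the tools behind our proofs.

\subsubsection*{Works related to breakdown points}

The finite-sample breakdown point is due to \citet{donoho1983}. For trimmed linear regression, its dependence on the design is described by \citet{muller1995}. The comparison with a fixed reference model, which we use in \eqref{eq:M0}, comes from \citet{alfons2013} and \citet{okuno2023}.

For neural networks, \citet{werner2022} studies breakdown of the weights during training. \citet{ghosh2026} report an asymptotic breakdown point of $1/2$ for a population functional based on the $\beta$-divergence, at the assumed model and for a specified class of contaminating sequences. \citet{you2026} prove qualitative robustness of trimmed nonlinear regression when the population solutions lie in a compact parameter set. Error bounds under adversarial responses are available for kernel M-estimators~\citep{zhao2023} and smoothing splines~\citep{moradi2025}, with clipped outputs or bounded outliers. Our main theorem is a finite-sample statement that is uniform in the input. It needs no noise model, and no bound on the weights or on the corrupted responses.

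\subsubsection*{Works related to HOVR}

Over unrestricted function spaces, first-order penalties with $1<q\le J$ are known to give degenerate, spiky solutions~\citep{nadler2009,elalaoui2016}. Our counterexamples for $kq<J$ implement the same scaling within a fixed network. In those works the critical exponent lies on the degenerate side, and the available substitute for the embedding involves the logarithm of a stronger norm~\citep{brezis1980}. The closest analogue of Theorem~\ref{thm:embedding} that we know concerns univariate rational functions, whose oscillation is bounded by a multiple of the degree times the mean oscillation (BMO) norm; see \citet[Chapter~6]{peller2003}.

\subsubsection*{Works related to o-minimality}

Standard architectures are definable in o-minimal structures, which gives them finite sample complexity; see \citet{kratsios2026}. Definability alone is not enough here, because the logarithm is definable too. We use the preparation theorem for subanalytic functions~\citep{lion1997,vdds2002}. We combine it with the method of \citet{dmm1994,dmm1997}, which tracks orders of magnitude as exponentials are adjoined to a field.

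\section{Robust NN Training to Prevent Prediction Breakdown}

Sections~\ref{subsec:NN}--\ref{subsec:BP} define the model, the objective and the breakdown points. Section~\ref{subsec:main} states the main results, and Section~\ref{subsec:below} treats the remaining choices of the penalty.

\subsection{Neural network}
\label{subsec:NN}

The data are $Z=\{(x_i,y_i)\}_{i=1}^n\subset\Omega\times\R$ with $\Omega=[0,1]^J$. Any other box reduces to this one by rescaling. An \emph{MLP} is a multi-layer perceptron $f_\theta$ with $Q\ge1$ hidden layers of fixed widths $L_1,\ldots,L_Q$, the activation $\sigma(z)=1/(1+e^{-z})$, an affine output, and unconstrained parameters $\theta$. The activation $\tanh$ gives the same set of functions.

Our positive results hold for a larger class of models. Recall that a function $\R^d\to\R$ is \emph{globally subanalytic} if it is definable in the structure $\R_{\rm an}$. These functions are closed under composition. They include the semialgebraic functions, such as arithmetic operations, roots, maxima and medians. They also include every function that is analytic near a compact box, once it is set to zero outside the box.

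\begin{definition}
A function is \emph{log-free} if it is a finite composition of globally subanalytic functions and $\exp$. A model $\{f_\theta\}_{\theta\in\Theta}$ is log-free if $(\theta,x)\mapsto f_\theta(x)$ is the restriction of a log-free function to $\Theta\times\Omega$.
\end{definition}

Every MLP is log-free. So are fixed architectures with skip connections, softmax attention, layer normalization, or SiLU activations. Softplus is also allowed, because $\log(1+e^z)=\max\{z,0\}+\log(1+e^{-|z|})$ uses the logarithm only on $[1,2]$. We assume throughout that each $f_\theta$ belongs to $\cC^k(\Omega)$.

\subsection{Trimmed loss and HOVR}

For $v\in\R^n$ and $I\subset\{1,\ldots,n\}$, write $\|v\|_I^2=n^{-1}\sum_{i\in I}v_i^2$. The trimmed loss is $T_h(v)=\min_{|I|=h}\|v\|_I^2$, and a minimizing $I$ is called a \emph{retained set}. With residuals $r_i(\theta)=y_i-f_\theta(x_i)$ and $\lambda>0$, the objective of \citet{okuno2023} is
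\[
\cL(\theta;Z)=\frac12T_h(r(\theta))+\lambda C_{k,q}(f_\theta),
\qquad
C_{k,q}(f)=\sum_{\bs i}w_{\bs i}\int_\Omega\big|\nabla^{[k]}_{\bs i}f(x)\big|^q\,\diff x .
\]
Here $k\ge0$ is an integer, $q>0$, and $\nabla^{[k]}_{\bs i}=\partial_{i_1}\cdots\partial_{i_k}$. The weights $w_{\bs i}\ge0$ sum to one. The following conditions turn out to be the decisive ones.

\begin{assumption}\label{ass}
(a) $q\ge1$; \quad (b) $kq\ge J$; \quad (c) $w_{(j,\ldots,j)}>0$ for $j=1,\ldots,J$.
\end{assumption}

Let $\cP=\{p\in\cC^k(\Omega):C_{k,q}(p)=0\}$. If $k\ge1$ and (c) holds, then $\cP$ contains the constants and lies in the space $\cP_\otimes$ of polynomials of degree less than $k$ in each variable. The design enters through
\[
\nu=\max_{p\in\cP\setminus\{0\}}\#\{i:p(x_i)=0\},
\qquad
\kappa_s=\sup\big\{\|p\|_\infty: p\in\cP,\ T_s(p(x_1),\ldots,p(x_n))\le1\big\}.
\]
By equivalence of norms on $\cP$, we have $\kappa_s<\infty$ whenever $s>\nu$. For $k=1$, every design has $\nu=0$ and $\kappa_s=\sqrt{n/s}$. A design in general position has $\nu=\dim\cP-1$.

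\subsection{Prediction breakdown point}
\label{subsec:BP}

Let $\Zm$ range over the datasets in which $m\ge1$ observations of $Z$ are replaced by arbitrary points of $\Omega\times\R$.

\begin{definition}
The \emph{prediction breakdown point} of an estimator $\hat\theta$ on a nonempty set $A\subset\Omega$ is
\[
\cE_A=\min\Big\{\frac mn~\Big|~\sup_{\Zm}\ \sup_{x\in A}\big|f_{\hat\theta(\Zm)}(x)\big|=\infty\Big\}.
\]
The functional breakdown point $\cE^*_{k,q}$ of \citet{okuno2023} is defined in the same way, with $C_{k,q}(f)$ in place of $\sup_A|f|$.
\end{definition}

A singleton $A$ corresponds to the pointwise notion of \citet{stromberg1992}. The most demanding choice is $A=\Omega$.

Objectives over MLPs need not attain their infimum~\citep{lim2022}, so we work with two wider classes of estimators. Fix $\eta\in[0,\infty)$ and a parameter $\theta_0$.
\begin{itemize}
\item An \emph{$\eta$-minimizer} satisfies $\cL(\hat\theta(Z');Z')\le\inf_\theta\cL(\theta;Z')+\eta$ for every dataset $Z'$.
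\item A \emph{descent estimator} satisfies $\cL(\hat\theta(Z');Z')\le\cL(\theta_0;Z')+\eta$ for every dataset $Z'$.
\end{itemize}
Every $\eta$-minimizer is a descent estimator, and so is any procedure that starts at $\theta_0$ and does not increase the objective. If $m\le n-h$, at least $h$ original observations remain, and hence
\begin{equation}
\cL(\theta_0;\Zm)\le M_0:=\frac1{2n}\sum_{i=1}^n\{y_i-f_{\theta_0}(x_i)\}^2+\lambda C_{k,q}(f_{\theta_0}).
\label{eq:M0}
\end{equation}
The bound $\cE^*_{k,q}\ge(n-h+1)/n$ of \citet[Theorem~3]{okuno2023} follows from this inequality.

\subsection{Exact breakdown point}
\label{subsec:main}

We first show that the HOV of a network controls its values.

\begin{theorem}\label{thm:embedding}
Let the model be log-free, and let Assumption~\ref{ass} hold. There is $K<\infty$, depending only on the model and on $(J,k,q,w)$, such that
\[
\min_{p\in\cP}\|f_\theta-p\|_\infty\le K\,C_{k,q}(f_\theta)^{1/q}\qquad\text{for all }\theta\in\Theta .
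\]
\end{theorem}

The proof is in Supplement~\ref{supp:embedding}. For $kq>J$ this is the classical Sobolev inequality, and $K$ does not depend on the model. For $kq=J$ and $q>1$, it fails for general smooth functions. Indeed, as $\delta\to0$, the function
\[
f_\delta(x)=\log(\delta^2+\|x-x_0\|_2^2)/\log(\delta^2)
\]
equals $1$ at $x_0$ and tends to $0$ elsewhere, while $C_{k,q}(f_\delta)=O(|\log\delta|^{1-q})$. This family is definable in an o-minimal structure, so log-freeness cannot be weakened to definability. Wide MLPs approximate each $f_\delta$ in $\cC^k(\Omega)$, so in this case $K$ must also diverge with the width.

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let the model be log-free, and let Assumption~\ref{ass} hold.
\begin{enumerate}[(i)]
\item For every $\Zm$ with $m<h-\nu$ and every $\theta$, writing $\cL=\cL(\theta;\Zm)$,
\begin{equation}
\|f_\theta\|_\infty\le\kappa_{h-m}\big(\|y\|_\infty+\sqrt{2\cL}\big)+(1+\kappa_{h-m})K(\cL/\lambda)^{1/q},
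\label{eq:main}
\end{equation}
where $y$ is the vector of uncontaminated responses. Hence every descent estimator satisfies
\[
\cE_\Omega\ge\frac{\min\{n-h+1,\ h-\nu\}}n .
\]
\end{enumerate}
Suppose in addition that the model is an MLP and that $\hat\theta$ is an $\eta$-minimizer.
\begin{enumerate}[(i)]
\setcounter{enumi}{1}
\item If $2h>n+\nu$, then for every nonempty $A\subset\Omega$,
\[
\cE_A=\frac{n-h+1}n .
\]
\item If $2h>n+\nu+1$ and $L_1>k^J$, then also $\cE^*_{k,q}=(n-h+1)/n$.
\item If $\nu<h\le(n+\nu)/2$, $\nu=\dim\cP-1$, $L_1\ge k^J$ and $\eta<\inf_\theta\cL(\theta;Z)$, then $\cE_\Omega=(h-\nu)/n$.
\end{enumerate}
\end{theorem}

Supplement~\ref{supp:main} contains the proof. Part (iv) shows that the term $h-\nu$ in (i) cannot be removed.

\paragraph{Example:} The synthetic experiments of \citet{okuno2023} use a $10\times10$ grid, $h=90$, $q=2$, $k\in\{1,2\}$, diagonal weights and $L_1=100$. There $\nu=0$ for $k=1$, which is the critical case, and $\nu=19$ for $k=2$. For both penalties, every $\eta$-minimizer has $\cE_\Omega=\cE^*_{k,q}=11/100$.

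\subsection{Below the threshold}
\label{subsec:below}

Each part of Assumption~\ref{ass} is needed.

\begin{theorem}\label{thm:converse}
Let the model be an MLP, let $n/2<h\le n$ and $\eta>0$, and suppose that Assumption~\ref{ass} fails. If (a) is the only part that fails, suppose also that $Q\ge2$, $L_1\ge2$ and $L_2\ge2k$. Then there are a dataset $Z$ and a point $x_0\in\Omega$ with the following property. For every $Y\in\R$, after one fixed observation is replaced by $(x_0,Y)$, every $\eta$-minimizer satisfies
\[
|f_{\hat\theta}(x_0)-Y|\le\sqrt{2n\eta},\qquad C_{k,q}(f_{\hat\theta})\le\eta/\lambda .
\]
In particular, $\cE_\Omega=\cE_{\{x_0\}}=1/n$. If $kq<J$, $Q\ge2$ and $L_1\ge2J$, then $x_0$ may be any prescribed point of $\Omega$.
\end{theorem}

The construction is given in Supplement~\ref{supp:converse}. The failure is not caused by a large $\nu$: when $k\ge1$ and (c) holds, the design can be chosen with $\nu<2\dim\cP$. On the same dataset, $\cE^*_{k,q}\ge(n-h+1)/n$ still holds, so the functional breakdown point does not detect the failure.

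Two weaker guarantees hold in every dimension.

\begin{theorem}\label{thm:below}
Let $k\ge1$, let parts (a) and (c) of Assumption~\ref{ass} hold, and let $\hat\theta$ be a descent estimator.
\begin{enumerate}[(i)]
\item Let the model be an MLP with $Q=1$, and let $A\subset(0,1)^J$ be a compact set containing $x_1,\ldots,x_n$. Then $\cE_A\ge\min\{n-h+1,h-\nu\}/n$. Equality holds for $\eta$-minimizers if $2h>n+\nu$.
\item Fix a log-free model and $\alpha>1/2$, and let $x_1,x_2,\ldots$ be i.i.d.\ with a bounded density on $\Omega$. Almost surely, for all large $n$, all responses, all $h\ge\alpha n$ and all $m\le n-h$,
\[
\sup_{\Zm}\|f_{\hat\theta(\Zm)}\|_{L^q(\Omega)}<\infty .
\]
\end{enumerate}
\end{theorem}

Both parts are proved in Supplement~\ref{supp:below}. Together with Theorem~\ref{thm:converse}, part (i) shows that for $kq<J$ it is the second hidden layer that permits breakdown at interior points. The benchmark experiments of \citet{okuno2023} with $J=5$, $q=2$ and $k\le2$ lie in this regime. Taking $k=3$, or $k=2$ and $q=5/2$, would meet Assumption~\ref{ass}.

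\section{Stochastic Optimization Algorithm}

Inequality \eqref{eq:main} holds for every parameter, so it applies to the iterates of an algorithm. Section~\ref{subsec:SGSD} specifies a version of SGSD, and Section~\ref{subsec:analysis} gives its guarantee. In this section the model is an MLP and $q\ge2$.

\subsection{SGSD with a Tamed Step Size}
\label{subsec:SGSD}

Following \citet{yagishita2024} and \citet{okuno2023}, introduce $\xi\in\R^n$ and put
\[
D(\theta,\xi)=\frac1n\|r(\theta)-\xi\|_2^2+T_h(\xi),\qquad F(\theta,\xi)=D(\theta,\xi)+\lambda C_{k,q}(f_\theta).
\]
The minimum of $F(\theta,\cdot)$ is the objective $\cL$ at $\theta$. It is attained by $\xi_i=r_i/2$ on a retained set and $\xi_i=r_i$ elsewhere. We start from $\theta^{(0)}=\theta_0$ and this minimizing $\xi^{(0)}$.

At iteration $t$, choose a retained set $I_t$ of $\xi^{(t)}$ by a fixed rule, and draw $M\ge1$ independent uniform points $z_1,\ldots,z_M\in\Omega$. Let $g_t$ be the gradient at $(\theta^{(t)},\xi^{(t)})$ of
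\begin{equation}
\frac1n\|r(\theta)-\xi\|_2^2+\|\xi\|_{I_t}^2+\frac\lambda M\sum_{s=1}^M\sum_{\bs i}w_{\bs i}\big|\nabla^{[k]}_{\bs i}f_\theta(z_s)\big|^q .
\label{eq:sample}
\end{equation}
This is the SGSD direction of \citet{okuno2023}. We update by
\[
(\theta^{(t+1)},\xi^{(t+1)})=(\theta^{(t)},\xi^{(t)})-\frac{\omega_t}{G_t^{3/2}}\,g_t,
\qquad
G_t=c_0\big(1+\|\theta^{(t)}\|_2\big)^{c_0}\Big(1+\sqrt{D(\theta^{(t)},\xi^{(t)})}\Big).
\]
Here $\omega_t\in(0,1]$ is deterministic, with $\sum_t\omega_t=\infty$ and $\sum_t\omega_t^2<\infty$. Dividing the step by a power of the parameter norm is a known device called taming; see \citet{lovas2023}.

\subsection{Breakdown and Convergence Analysis}
\label{subsec:analysis}

Write $F=U-V$, where $V(\xi)=n^{-1}\|\xi\|_2^2-T_h(\xi)$ is convex and $U$ is twice continuously differentiable. The criticality measure $\mathsf C(\theta,\xi)$ of \citet{okuno2023} is the distance from $\nabla U(\theta,\xi)$ to $\{0\}\times\partial V(\xi)$.

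\begin{theorem}\label{thm:sgsd}
There is $c_0\ge1$, depending only on the architecture and on $(k,q,\lambda)$, for which the following hold.
\begin{enumerate}[(i)]
\item Let Assumption~\ref{ass} hold, let $2h>n+\nu$, and let $\delta\in(0,1)$. Let $B_\delta$ be the right-hand side of \eqref{eq:main} with $m=n-h$ and $\cL=(M_0+\frac12\sum_t\omega_t^2)/\delta$. When the algorithm is run on any $\Zm$ with $m\le n-h$,
\[
\mathbb P\Big(\sup_{t\ge0}\|f_{\theta^{(t)}}\|_\infty\le B_\delta\Big)\ge1-\delta .
\]
\item On every dataset, $\liminf_{t\to\infty}\mathsf C(\theta^{(t)},\xi^{(t)})=0$ almost surely.
\end{enumerate}
\end{theorem}

The proof, in Supplement~\ref{supp:sgsd}, is a supermartingale argument in the manner of \citet{robbins1971}. The bound $B_\delta$ depends neither on the outliers nor on the stopping time. Unlike the convergence theorem of \citet{okuno2023}, part (ii) gives no rate. On the other hand, it does not assume a globally Lipschitz gradient, a condition that fails even for simple networks~\citep{patel2022}.

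\section{Conclusion}

We identified the HOV penalties for which trimmed training protects the predictions of a deep network, and we found the exact breakdown point. The threshold is $kq=J$. For a fixed architecture the threshold itself is safe, in contrast to the situation in Sobolev spaces with $q>1$. The guarantee also covers every iterate of a tamed version of SGSD. Our proof at the threshold uses a compactness argument and gives no explicit value of $K$, so the growth of $K$ with depth and width remains open.

\clearpage
\appendix

{\LARGE\bf Supplementary Materials}

\section{Scale Behavior of Log-free Functions}

Log-free functions are definable in $\R_{\rm an,exp}$, which is o-minimal~\citep{vddm1994,dmm1994}. Below, ``definable'' refers to this structure, and single points count as intervals. We use three known facts.

\begin{enumerate}[(F1)]
\item The members of a definable family of subsets of $\R$ are unions of a bounded number of intervals. For a definable $g:\R^d\times\R\to\R$ there is $B$ such that, for each $a$, the line splits into at most $B$ intervals on each of which $g(a,\cdot)$ is monotone and has constant sign \citep[Chapter~3]{vdd1998}.
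\item A definable family of subsets of $\R^J$ has finite VC dimension \citep[Chapter~5]{vdd1998}.
\item Let $\Phi:\R^d\times\R\to\R$ be globally subanalytic. Then $\R^{d+1}$ is covered by finitely many sets on each of which
\[
\Phi(a,y)=b(a)\,|y-\vartheta(a)|^\rho\,u(a,y),\qquad y\ne\vartheta(a),\qquad \tfrac12\le u(a,y)\le2 .
\]
Here $\rho\in\mathbb Q$ and the globally subanalytic functions $b,\vartheta:\R^d\to\R$ depend on the set \citep{lion1997,vdds2002}.
\end{enumerate}

The first lemma says that a log-free family cannot imitate a logarithm over arbitrarily many scales. The essential point is uniformity in the parameter.

\begin{lemma}\label{lem:nolog}
Let $g:\R^d\times\R\to\R$ be log-free. There is $N$ such that no $a\in\R^d$ satisfies $l\le g(a,2^l)\le2l$ for all $l=1,\ldots,N$.
\end{lemma}

\begin{proof}
Suppose that such a parameter $a_N$ exists for every $N$.

\emph{Step 1: an ultrapower.} Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$, and define an ultrafilter on $\mathbb N^2$ by
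\[
\mathcal V=\big\{S:\{l:\{N:(l,N)\in S\}\in\mathcal U\}\in\mathcal U\big\}.
\]
Let $\HH$ be the ordered field of real arrays $(u_{l,N})$ modulo equality on a set in $\mathcal V$. Real functions act on $\HH$ entrywise. An element is \emph{finite} if its modulus is bounded by a real number, and \emph{infinite} otherwise. For nonzero $u,v$, write $u\asymp v$ if $u/v$ and $v/u$ are both finite.

Let $\ell$, $t$ and $a$ be the classes of $(l)$, $(2^l)$ and $(a_N)$. Then $\ell$ is infinite, $\log t\asymp\ell$, and
\begin{equation}
\ell\le g(a,t)\le2\ell .
\label{eq:loglike}
\end{equation}
Call $u\in\HH$ \emph{separated} if it is finite or if $|u|>t^\epsilon$ for some real $\epsilon>0$. No element $u\asymp\ell$ is separated. We will show that $g(a,t)$ is separated, contradicting \eqref{eq:loglike}. Note that
\begin{equation}
w\text{ is separated},\quad \rho\in\mathbb Q,\quad u\asymp t^\rho e^w\quad\Longrightarrow\quad u\text{ is separated}.
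\label{eq:sep}
\end{equation}
Indeed, $u\asymp t^\rho$ if $w$ is finite, $u$ is finite if $w<-t^\epsilon$, and $|u|>t$ if $w>t^\epsilon$.

\emph{Step 2: adjoining one element.} Call a subfield $\KK\subset\HH$ \emph{closed} if it is closed under all globally subanalytic functions. Such a field contains $e^w$ for every finite $w\in\KK$, because $\exp$ restricted to a compact interval is globally subanalytic. For $y\in\HH$, let $\KK\langle y\rangle$ consist of all $\Phi(c,y)$, where $\Phi$ is globally subanalytic and $c$ is a tuple from $\KK$. This field is again closed. We claim:
\begin{quote}
$(*)$ If $y>0$ and no $b\in\KK$ satisfies $y\asymp b$, then every nonzero element of $\KK\langle y\rangle$ is $\asymp by^\rho$ for some $b\in\KK$ and $\rho\in\mathbb Q$.
\end{quote}
To see this, apply (F3) to $\Phi$. On a set in $\mathcal V$, the arrays representing $(c,y)$ lie in one member of the finite cover. Hence a nonzero $\Phi(c,y)$ is $\asymp b(c)|y-\vartheta(c)|^\rho$, with $b(c),\vartheta(c)\in\KK$. Since $y\not\asymp\vartheta(c)$, we have $|y-\vartheta(c)|\asymp y$ or $|y-\vartheta(c)|\asymp\vartheta(c)$. Both cases give $(*)$.

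\emph{Step 3: a first good field.} Call a closed field $\KK\ni t$ \emph{good} if all its elements are separated and each nonzero element is $\asymp t^\rho e^w$ for some $\rho\in\mathbb Q$ and some $w$ with $w,e^w\in\KK$.

Let $\KK_0$ consist of the classes of arrays that depend on $N$ alone. It contains the coordinates of $a$ and is closed under every real function. If $u\in\KK_0$ is infinite, then $\{N:|u_N|>4^l\}\in\mathcal U$ for every $l$, so $|u|>t^2$. Thus all elements of $\KK_0$ are separated, and none is $\asymp t$. By $(*)$, each nonzero element of $\KK_0\langle t\rangle$ is $\asymp t^\rho e^w$ with $w=\log|b|$ for some $b\in\KK_0$. By \eqref{eq:sep}, the field $\KK_0\langle t\rangle$ is good.

\emph{Step 4: adjoining an exponential.} Let $\KK$ be good and $u\in\KK$. We show that $\KK\langle e^u\rangle$ is good.

Suppose first that $e^u\asymp b$ for some $b\in\KK$. Then $e^u\asymp t^\rho e^w$ with $w,e^w\in\KK$, so $u-w-\rho\log t$ is finite. If $\rho\ne0$, then $u-w\asymp\ell$, which is impossible because $u-w\in\KK$ is separated. Hence $u-w$ is finite and $e^u=e^we^{u-w}\in\KK$. So $\KK\langle e^u\rangle=\KK$.

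Otherwise $(*)$ applies to $y=e^u$. Each nonzero element of $\KK\langle e^u\rangle$ is then $\asymp t^\rho e^{w+\rho'u}$, with $\rho,\rho'\in\mathbb Q$ and $w,e^w\in\KK$. Here $w+\rho'u\in\KK$ is separated, and $e^{w+\rho'u}=e^wy^{\rho'}\in\KK\langle e^u\rangle$. By \eqref{eq:sep}, this field is good.

The value $g(a,t)$ is computed from $(a,t)$ by finitely many globally subanalytic operations and exponentiations. By Steps 3 and 4 it lies in a good field, so it is separated.
\end{proof}

It follows that the total change over all dyadic scales is controlled by the largest change over one scale.

\begin{lemma}\label{lem:scales}
Let $g:\R^d\times\R\to\R$ be log-free, and put $d_l(a)=g(a,2^{l+1})-g(a,2^l)$. There is $K_0<\infty$ such that
\[
\sum_{l\ge0}|d_l(a)|\le K_0\sup_{l\ge0}|d_l(a)|\qquad\text{for all }a\in\R^d .
\]
\end{lemma}

\begin{proof}
Take $N$ from Lemma~\ref{lem:nolog} for the log-free function $((a,s,c),t)\mapsto c\{g(a,st)-g(a,s)\}$. There cannot be $N$ consecutive increments $d_{l_0},\ldots,d_{l_0+N-1}$ that have the same nonzero sign and whose moduli lie in an interval $[e,2e]$. Otherwise $s=2^{l_0}$ and $c=\pm1/e$ would contradict the choice of $N$.

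Apply (F1) to $g(a,2t)-g(a,t)$. The indices $l$ split into at most $B$ runs of consecutive integers, on each of which $d_l$ has constant sign and $|d_l|$ is monotone. Take a finite stretch of a run, and list its moduli in nonincreasing order as $e_0\ge e_1\ge\cdots$. By the first paragraph, $e_{i+N}\le e_i/2$, so $\sum_ie_i\le2Ne_0$. Thus $K_0=2NB$ suffices.
\end{proof}

\section{Detailed Proofs}

Write $\Gamma(f)=C_{k,q}(f)^{1/q}$, which is a seminorm when $q\ge1$. Generic constants $c$ may change from line to line, and they do not depend on the function or on $\theta$.

\subsection{Proof of Theorem~\ref{thm:embedding}}
\label{supp:embedding}

We start with a standard Poincar\'e inequality. We include a proof to cover general weights and $q=1$.

\begin{lemma}\label{lem:poincare}
Let $k\ge1$, and let parts (a) and (c) of Assumption~\ref{ass} hold. For each $f\in\cC^k(\Omega)$ there is $p\in\cP$ with $\|f-p\|_{L^1}\le\|f-p\|_{L^q}\le c\,\Gamma(f)$.
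\end{lemma}

\begin{proof}
Let $\Pi_j$ act in the $j$th variable as the $L^2[0,1]$ projection onto polynomials of degree less than $k$. Its kernel is bounded, so it is bounded on $L^q$. Taylor's formula gives $\|f-\Pi_jf\|_{L^q}\le c\|\partial_j^kf\|_{L^q}$. Put $P=\Pi_1\cdots\Pi_Jf\in\cP_\otimes$. From $f-P=\sum_j\Pi_1\cdots\Pi_{j-1}(f-\Pi_jf)$ and (c), we get $\|f-P\|_{L^q}\le c\,\Gamma(f)$.

Let $w_{\bs i}>0$, and let $\chi$ be smooth with compact support in $(0,1)^J$. Integration by parts gives
\[
\Big|\int\chi\,\nabla^{[k]}_{\bs i}P\Big|\le\Big|\int\chi\,\nabla^{[k]}_{\bs i}f\Big|+\Big|\int(f-P)\,\nabla^{[k]}_{\bs i}\chi\Big|\le c_\chi\Gamma(f).
\]
Finitely many of the functionals $u\mapsto\int\chi u$ define a norm on $\cP_\otimes$, so $\Gamma(P)\le c\,\Gamma(f)$. Finally, $\Gamma$ is a norm on the finite-dimensional quotient $\cP_\otimes/\cP$. Hence some $p\in\cP$ satisfies $\|P-p\|_{L^q}\le c\,\Gamma(f)$.
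\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embedding}]
Put $\Gamma=\Gamma(f_\theta)$, which we may assume to be positive. Take $p$ from Lemma~\ref{lem:poincare}, set $g=f_\theta-p$, and fix $x_0\in\Omega$. We bound $|g(x_0)|$ with constants independent of $x_0$.

\emph{Step 1: mean oscillation at each scale.} This step is the iteration of \citet{campanato1964}. The map $S(z)=(z+x_0)/2$ sends $\Omega$ into itself and fixes $x_0$. Let $g_l=g\circ S^l$. A change of variables and (b) give
\[
\Gamma(g_l)\le2^{-l(k-J/q)}\Gamma\le\Gamma .
\]
Choose $p_l\in\cP$ with $\|g_l-p_l\|_{L^1}\le c\Gamma$, taking $p_0=0$. Since $\|g_{l+1}-p_l\circ S\|_{L^1}\le2^J\|g_l-p_l\|_{L^1}$, equivalence of norms on $\cP_\otimes$ yields
\[
\|p_{l+1}-p_l\circ S\|_{\cC^1(\Omega)}\le c\Gamma .
\]
Therefore $\|\nabla p_{l+1}\|_\infty\le\frac12\|\nabla p_l\|_\infty+c\Gamma$, and $\|\nabla p_l\|_\infty\le2c\Gamma$ for all $l$. With $b_l=p_l(x_0)$, we obtain a constant $c_1$ such that
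\begin{equation}
b_0=0,\qquad|b_{l+1}-b_l|\le c_1\Gamma,\qquad\|g_l-b_l\|_{L^1}\le c_1\Gamma .
\label{eq:campanato}
\end{equation}

\emph{Step 2: medians on a fixed grid.} The numbers $b_l$ are defined through integrals, so Lemma~\ref{lem:scales} does not apply to them. We replace them by medians of finitely many values of $g$.

By \eqref{eq:campanato}, the set $E_l=\{z\in\Omega:|g_l(z)-b_l|>4c_1\Gamma\}$ has volume at most $1/4$. It belongs to the definable family
\[
\big\{z\in\Omega:|(f_\theta-p)(x_0+(z-x_0)/t)-b|>s\big\},
\]
with parameters $(\theta,p,x_0,t,b,s)$. By (F1), it meets every axis-parallel line in at most $B$ intervals, where $B$ is independent of these parameters.

Fix an odd integer $R>4JB$, and let $\mathcal G=\{(i-\frac12)/R:1\le i\le R\}^J$. In one dimension, the fraction of grid points in an interval differs from its length by at most $1/R$. Replace Lebesgue measure by the grid measure one coordinate at a time. By Fubini's theorem,
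\[
\frac{|E_l\cap\mathcal G|}{|\mathcal G|}\le\frac14+\frac{JB}R<\frac12 .
\]
Hence the median $\mu_l$ of $(g_l(z))_{z\in\mathcal G}$ satisfies $|\mu_l-b_l|\le4c_1\Gamma$. It follows that $|\mu_0|\le4c_1\Gamma$ and $|\mu_{l+1}-\mu_l|\le9c_1\Gamma$.

\emph{Step 3: summation over scales.} We have $\mu_l=\mu((\theta,p,x_0),2^l)$, where
\[
\mu((\theta,p,x_0),t)=\mathop{\rm median}_{z\in\mathcal G}\ (f_\theta-p)\big(x_0+(z-x_0)/t\big).
\]
The grid is fixed, so this function is log-free (identify $p$ with its coefficients and set $1/0=0$). Continuity of $g$ gives $\mu_l\to g(x_0)$. By Lemma~\ref{lem:scales},
\[
|g(x_0)|\le|\mu_0|+\sum_{l\ge0}|\mu_{l+1}-\mu_l|\le(4+9K_0)c_1\Gamma . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{supp:main}

For an MLP, let $\overline{\mathcal F}$ be the closure of $\{f_\theta\}$ in $\cC^k(\Omega)$. The objective is continuous on $\cC^k(\Omega)$, so it has the same infimum over $\overline{\mathcal F}$ as over the networks. We use two standard approximations~\citep{pinkus1999}, which hold with all derivatives on compact sets as $\epsilon\to0$.

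\begin{enumerate}[(N1)]
\item $\{\sigma(\epsilon u)-\sigma(0)\}/\{\epsilon\sigma'(0)\}\to u$. Thus appending a hidden layer can only enlarge $\overline{\mathcal F}$.
\item A polynomial of degree less than $d_j$ in each variable $u_j$ is a limit of linear combinations of $\prod_jd_j$ neurons. Indeed, choose $b$ at which no derivative of $\sigma$ vanishes. For each multi-index $\alpha$,
\[
\epsilon^{-|\alpha|}\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta\sigma(\epsilon\langle\beta,u\rangle+b)\to\sigma^{(|\alpha|)}(b)\,u^\alpha .
\]
\end{enumerate}
Inside $\|\cdot\|_I$, a function stands for its vector of values at the contaminated covariates $\tilde x_i$.

\begin{proof}[Proof of (i)]
Take $p\in\cP$ with $\|f_\theta-p\|_\infty\le K(\cL/\lambda)^{1/q}$. A retained set contains a set $I$ of $h-m$ unreplaced indices, and
\[
\|p\|_I\le\|y\|_I+\|y-f_\theta\|_I+\|f_\theta-p\|_I\le\|y\|_\infty+\sqrt{2\cL}+K(\cL/\lambda)^{1/q}.
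\]
Since $\|p\|_\infty\le\kappa_{h-m}\|p\|_I$, we obtain \eqref{eq:main}. If also $m\le n-h$, a descent estimator has $\cL\le M_0+\eta$ by \eqref{eq:M0}. This proves the bound on $\cE_\Omega$.
\end{proof}

\begin{proof}[Proof of (ii)]
Here $h-\nu\ge n-h+1$, so (i) gives $\cE_A\ge\cE_\Omega\ge(n-h+1)/n$. For the reverse inequality, replace $n-h+1$ observations by $(x_0,Y)$ with $x_0\in A$, and let $Y\to\infty$. Every retained set contains an outlier, so $2n\cL(\theta;\Zm)\ge\{Y-f_\theta(x_0)\}^2$. Compare this with the constant network $Y/h$, evaluated on one outlier and the $h-1$ original observations. We get
\[
\{Y-f_{\hat\theta}(x_0)\}^2\le(1-1/h)Y^2+O(Y).
\]
Hence $f_{\hat\theta}(x_0)\to\infty$. This direction does not use Assumption~\ref{ass}.
\end{proof}

\begin{proof}[Proof of (iii)]
The lower bound follows from \eqref{eq:M0}. For the upper bound, take $x_0\notin\{x_1,\ldots,x_n\}$ and replace $m=n-h+1$ observations by $(x_0,Y)$. The new response vector is $Ye+y'$, where $e$ is the indicator of the outliers and $\|y'\|_\infty\le\|y\|_\infty$. Let $(I,p)$ attain
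\[
\tau=\min_{|I|=h}\ \min_{p\in\cP}\|e-p\|_I,
\qquad\text{and put}\quad
\mu=\frac1n\sum_{i\in I}\{e_i-p(\tilde x_i)\}\delta_{\tilde x_i}.
\]
The set $I$ contains an outlier and at least $2h-n-1>\nu$ original observations. If $\mu=0$, then $p(x_0)=1$ while $p$ vanishes at more than $\nu$ design points, which is impossible. So $\mu\ne0$ and $\tau>0$.

A steep neuron can isolate an extreme point of the convex hull of the finite support of $\mu$. Hence some $\phi(x)=\pm\sigma(\langle a,x\rangle+b)$ has $\beta:=\int\phi\,\diff\mu>0$. Fix $s>0$. By (N1), (N2) and $L_1>k^J$, we have $Yp+s\phi\in\overline{\mathcal F}$. Its HOV does not depend on $Y$, and
\[
\|Y(e-p)-s\phi\|_I=\big(Y^2\tau^2-2Ys\beta+s^2\|\phi\|_I^2\big)^{1/2}=Y\tau-s\beta/\tau+o(1).
\]
Consequently, as $Y\to\infty$,
\[
\sqrt{2\cL(\hat\theta;\Zm)}\le Y\tau-s\beta/\tau+\|y\|_\infty+o(1).
\]
On the other hand, Theorem~\ref{thm:embedding} and the definition of $\tau$ give
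\[
\sqrt{2\cL(\hat\theta;\Zm)}\ge Y\tau-\|y\|_\infty-K\,\Gamma(f_{\hat\theta}).
\]
Thus $\liminf_{Y\to\infty}K\,\Gamma(f_{\hat\theta})\ge s\beta/\tau-2\|y\|_\infty$. Since $s$ is arbitrary, the HOV diverges.
\end{proof}

\begin{proof}[Proof of (iv)]
The lower bound is (i). Replace the observations $\nu+1,\ldots,h$ by $(x_{\nu+1},Y)$. Evaluation at $x_1,\ldots,x_{\nu+1}$ is injective on $\cP$, and hence bijective. So some $p\in\cP\subset\overline{\mathcal F}$ fits the first $h$ observations exactly, and $\cL(\hat\theta;\Zm)\le\eta$. If a retained set of $\hat\theta$ contained no outlier, we would have $\cL(\hat\theta;Z)\le\eta$, contrary to the hypothesis. Therefore $|f_{\hat\theta}(x_{\nu+1})-Y|\le\sqrt{2n\eta}$ for every $Y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
\label{supp:converse}

Take $x_0=0$, except in the last assertion of the theorem, where $x_0$ is given. Choose distinct points $u_1,\ldots,u_h\in(0,1)^J\setminus\{x_0\}$ and a number $\Delta$ with $\Delta^2>4n\eta$. Let $Z$ consist of $(u_i,0)$ for $i\le h$ and $(u_i,\Delta)$ for $i\le n-h$. Note that $n-h\le h-1$. If $k\ge1$ and (c) holds, points in general position give $\nu\le2(\dim\cP-1)$. We replace $(u_h,0)$ by $(x_0,Y)$.

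Below we construct functions $\phi\in\overline{\mathcal F}$ with
\begin{equation}
\phi(x_0)\to1,\qquad\phi(u_i)\to0\ \ (i\le h),\qquad C_{k,q}(\phi)\to0 .
\label{eq:spike}
\end{equation}
The functions $Y\phi$ show that the infimum of the objective is zero. So an $\eta$-minimizer has objective at most $\eta$, and HOV at most $\eta/\lambda$. Retaining both observations at some $u_i$ would cost at least $\Delta^2/(4n)>\eta$. The contaminated data have exactly $h$ distinct covariates, so the outlier must be retained. This gives $|f_{\hat\theta}(x_0)-Y|\le\sqrt{2n\eta}$.

To construct $\phi$, let $\sigma_d$ be the $d$-fold composition of $\sigma$, and put
\[
\psi_d(s)=\frac{\sigma_d(-s)-\sigma_d(-\infty)}{\sigma_d(0)-\sigma_d(-\infty)} .
\]
Then $\psi_d(0)=1$, and $|\psi_d^{(j)}(s)|\le ce^{-s}$ for $s\ge0$ and $0\le j\le k$.

\paragraph{Case 1: (c) fails.} If $w_{(j,\ldots,j)}=0$, take $\phi(z)=\psi_Q(z_j/\delta)$ with $\delta\to0$. Its HOV is zero.

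\paragraph{Case 2: (b) fails.} Take $\phi(z)=\psi_Q((z_1+\cdots+z_J)/\delta)$. Then $C_{k,q}(\phi)\le c\delta^{J-kq}\to0$.

\paragraph{Case 3: (b) fails and $x_0$ is prescribed.} The function $\beta(u)=\sigma(u-1)+\sigma(-u-1)-2\sigma(-1)$ is even, vanishes at $0$, is strictly increasing for $u>0$, and has bounded derivatives. With $\Lambda=(\log\delta)^2$, take
\[
\phi(z)=\psi_{Q-1}\Big(\Lambda\sum_{j=1}^J\beta\big((z-x_0)_j/\delta\big)\Big).
\]
This network uses $2J$ neurons in the first layer. The inner sum is nonnegative, and it is at least $\beta(1)$ when $\|z-x_0\|_\infty\ge\delta$. Hence \eqref{eq:spike} holds as $\delta\to0$, because
\[
C_{k,q}(\phi)\le c(\Lambda/\delta)^{kq}\big(\delta^J+e^{-q\Lambda\beta(1)}\big)\to0 .
\]

\paragraph{Case 4: only (a) fails.} Fix $\delta$ so small that $v(z)=1-(z_1+\cdots+z_J)/\delta$ is negative at every $u_i$. Take $\phi=v^{k-1}\sigma(v/\epsilon)$ with $\epsilon\to0$. Two neurons in the first layer supply $\sigma(v/\epsilon)$ and, by (N1), an approximation of $v$. By (N2), $2k$ neurons in the second layer approximate the product. So $\phi\in\overline{\mathcal F}$. The $k$th derivative of $\Psi(s)=s^{k-1}\sigma(s)$ decays exponentially as $s\to\pm\infty$, and $\phi=\epsilon^{k-1}\Psi(v/\epsilon)$. Therefore $C_{k,q}(\phi)\le c_\delta\,\epsilon^{1-q}\to0$. \qed

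\subsection{Proof of Theorem~\ref{thm:below}}
\label{supp:below}

In both parts, take $p$ from Lemma~\ref{lem:poincare}, and put $g=f_\theta-p$ and $\Gamma=\Gamma(f_\theta)$.

\begin{proof}[Proof of (i)]
It suffices to show that $\sup_A|g|\le c\Gamma$. The proofs of Theorem~\ref{thm:main}(i) and (ii) then apply on $A$.

Powers of linear forms span the polynomials. So $g(z)=\sum_{l=1}^Ng_l(\langle a_l,z\rangle)$ with $a_l\ne0$, where $N$ depends only on $(L_1,k,J)$. On $[0,1]$ we have $\|u\|_\infty\le c(\|u\|_{L^1}+\|u^{(k)}\|_{L^1})$. Applying this in the $j$th variable and integrating over the other variables $z_{-j}$ gives
\begin{equation}
\int\sup_{z_j}|g(z)|\,\diff z_{-j}\le c\Gamma\qquad(j=1,\ldots,J).
\label{eq:trace}
\end{equation}

Let $\epsilon=\mathrm{dist}(A,\partial\Omega)/(JN)$, and let $j(l)$ index a coordinate of $a_l$ of largest modulus. Draw independent vectors $v_l\perp a_l$ whose coordinates other than $j(l)$ are independent and uniform on $[-\epsilon,\epsilon]$. Then $\|v_l\|_\infty\le J\epsilon$. For $x_0\in A$ and $S\subset\{1,\ldots,N\}$, the point $z_S=x_0+\sum_{l\in S}v_l$ therefore lies in $\Omega$.

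The difference operator in the direction $v_l$ annihilates the $l$th summand of $g$. This gives the classical identity $\sum_S(-1)^{|S|}g(z_S)=0$ for sums of ridge functions \citep[see][]{pinkus2015}. Hence
\[
|g(x_0)|\le\sum_{S\ne\emptyset}\mathbb E|g(z_S)| .
\]
For $l\in S$, the coordinates of $z_S$ other than $j(l)$ have a joint density bounded by $(2\epsilon)^{1-J}$. By \eqref{eq:trace}, we conclude that $|g(x_0)|\le2^N(2\epsilon)^{1-J}c\Gamma$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\epsilon=(2\alpha-1)/4$. By (F2), the sets $\{|f_\theta-p'|>s\}$ and $\{p'=0\}$, indexed by $\theta$, $p'\in\cP$ and $s$, form a VC class. By the uniform law of large numbers~\citep{vc1971}, almost surely for all large $n$, the empirical frequency of each such set is within $\epsilon$ of its probability. In particular, $\nu\le\epsilon n$.

By Markov's inequality and the bound on the density, there is $c_2$ such that $\{|g|>c_2\Gamma\}$ has probability at most $\epsilon$ for every $\theta$. This set thus contains at most $2\epsilon n$ design points. A retained set contains at least $2h-n\ge4\epsilon n$ unreplaced indices. At least $2\epsilon n>\nu$ of these satisfy $|g(x_i)|\le c_2\Gamma$. As in the proof of Theorem~\ref{thm:main}(i),
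\[
\|f_\theta\|_{L^q}\le\|p\|_\infty+c\Gamma\le\kappa_{\nu+1}\big(\|y\|_\infty+\sqrt{2\cL}+c_2\Gamma\big)+c\Gamma .
\]
For a descent estimator, $\lambda\Gamma^q\le\cL\le M_0+\eta$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgsd}}
\label{supp:sgsd}

Let $F_{I_t}$ be the expectation of the function \eqref{eq:sample} over $z_1,\ldots,z_M$. Then $F\le F_{I_t}$ everywhere, with equality at the current iterate. Write $F_t=F(\theta^{(t)},\xi^{(t)})$, $\gamma_t=\omega_tG_t^{-3/2}$ and $\bar g_t=\nabla F_{I_t}(\theta^{(t)},\xi^{(t)})$. These quantities are determined by the past, and $\bar g_t$ is the conditional mean of $g_t$.

\paragraph{Choice of $c_0$:} All derivatives of $\sigma$ are bounded. So the partial derivatives of $f_\theta(x)$ in $(\theta,x)$ up to order $k+2$ are bounded on $\Omega$ by a polynomial in $\|\theta\|_2$. As $q\ge2$, the same holds for the gradient and Hessian of the penalty term.

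The responses and $\xi$ enter the gradient and Hessian of the other two terms only linearly, through $r(\theta)-\xi$ and $(\xi_i)_{i\in I_t}$. At the current iterate, both vectors have Euclidean norm at most $\sqrt{nD}$, and both terms carry a factor $1/n$. Within distance one of the iterate, each entry of $r(\theta)-\xi$ changes by at most a polynomial in $\|\theta^{(t)}\|_2$. We can therefore choose $c_0\ge1$, independent of the data, such that $\|g_t\|_2\le G_t$ and $\|\nabla^2F_{I_t}\|\le G_t$ on that unit ball.

\paragraph{A supermartingale:} Each step has length at most $\gamma_tG_t\le1$. Taylor's formula for $F_{I_t}$ gives
\[
F_{t+1}\le F_t-\gamma_t\langle\bar g_t,g_t\rangle+\tfrac12G_t^3\gamma_t^2=F_t-\gamma_t\langle\bar g_t,g_t\rangle+\tfrac12\omega_t^2 .
\]
Hence
\[
W_t=F_t+\sum_{s<t}\gamma_s\|\bar g_s\|_2^2+\frac12\sum_{s\ge t}\omega_s^2
\]
is a nonnegative supermartingale.

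\begin{proof}[Proof of (i)]
The choice of $\xi^{(0)}$ and \eqref{eq:M0} give $W_0\le M_0+\frac12\sum_t\omega_t^2$. By the maximal inequality for nonnegative supermartingales, $\sup_tW_t\le W_0/\delta$ with probability at least $1-\delta$. We have $\cL(\theta^{(t)};\Zm)\le F_t\le W_t$ and $\kappa_{h-m}\le\kappa_{2h-n}$. The claim now follows from \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of (ii)]
Almost surely $\sup_tW_t<\infty$, so $\sum_t\gamma_t\|\bar g_t\|_2^2<\infty$. The martingale $\sum_t\gamma_t(g_t-\bar g_t)$ has increments bounded by $2\omega_t$, so it converges almost surely.

Suppose that $\sum_t\gamma_t<\infty$ on such a path. The Cauchy--Schwarz inequality gives $\sum_t\gamma_t\|\bar g_t\|_2<\infty$, so the iterates converge and $G_t$ is bounded. This contradicts $\sum_t\omega_t=\infty$. Thus $\sum_t\gamma_t=\infty$, and $\liminf_t\|\bar g_t\|_2=0$.

Finally, $V(\xi)=\max_{|I|=h}\|\xi\|_{I^c}^2$, and $I_t$ attains this maximum at $\xi^{(t)}$. Hence $\bar g_t=\nabla U(\theta^{(t)},\xi^{(t)})-(0,v)$ for some $v\in\partial V(\xi^{(t)})$. It follows that $\mathsf C(\theta^{(t)},\xi^{(t)})\le\|\bar g_t\|_2$.
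\end{proof}

\end{document}
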